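\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{The Variable-Block Lanczos Model:\\
Unitary Polynomial Factors, a Short Proof,\\
and a Linear Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Lanczos in floating-point arithmetic satisfies a perturbed three-term
recurrence whose blocks can be far from mutually orthogonal. Sinha proved
that $k$ steps of such a recurrence, with variable block sizes, become exact
for a symmetric perturbation of $k$ copies of the original matrix. We give a
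short proof of this theorem. Each block defines a unitary matrix polynomial
of degree one, and products of these factors make the blocks orthonormal on
the unit circle. A $2\times2$ block calculation controls one step, and the
errors of successive steps add. No estimate for the Gram matrix of the
computed basis is needed. The proof also lowers the factor multiplying the
local errors from order $k^{5/2}$ to order $k$. A two-dimensional example
shows that this order is optimal under the hypotheses of the theorem.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Block Lanczos reduces a symmetric matrix $A\in\R^{n\times n}$ to block
tridiagonal form. In exact arithmetic, $k$ steps produce a matrix
$V=[V_1\ \cdots\ V_k]$ with orthonormal columns, a symmetric block
tridiagonal matrix $T$, and a further block $W$ orthogonal to $V$, with
\[
 AV=VT+WHE_k^T.
\]
The matrix $E_k$ selects the last block column, and $H$ couples $V_k$ to
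$W$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $X^*$ for
the conjugate transpose, and $\col$ for vertical stacking. The Kronecker
product $I_k\otimes A$ is the direct sum of $k$ copies of $A$.

Rounding adds only a small error to this relation, but it can destroy the
orthogonality between distant blocks. The computed $V$ may even have more
than $n$ columns. An exact process that reproduces $T$ must therefore be
sought in a larger space.

For single vectors, Paige established the local error bounds and related
them to the loss of orthogonality \cite{Paige1976,Paige1980}. Greenbaum
showed that the computed $T$ is exact for a larger matrix with eigenvalues
near those of $A$ \cite{Greenbaum1989}. \v{S}imonov\'a and Tich\'y carried
her construction over to blocks under additional conditions
\cite{SimonovaTichy2025}. Paige later obtained an augmented model from a
unitary matrix associated with any sequence of unit vectors
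\cite{Paige2009,Paige2010}. By iterating this augmentation, Chen gave a
closed-form model on $k+1$ copies of $A$ and a much simpler proof of a
Greenbaum-type theorem \cite[Sec.~5]{Chen2026}.

Sinha extended Chen's construction to blocks of changing size
\cite[Theorem~6]{Sinha2026}. That theorem is the variable-block Lanczos
model named in the title of \cite{Sinha2026}, and it is our subject. The
separate results of that paper, including those on steepest descent and
conjugate gradients, are not considered here. Knyazev has since combined
Chen's basis with a symmetric perturbation of minimal norm, given explicit
bounds in the single-vector case, and treated variable blocks on $k+1$
copies \cite{KnyazevCave,KnyazevBounds}.

These closed-form models start from the strict upper triangle $U$ of the
Gram matrix $V^TV$. The enlarged basis is assembled from $(I+U)^{-1}$ and
powers of $I-(I+U)^{-1}$. To bound its residual, one shows that $T$ nearly
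commutes with $U$, apart from a boundary term, and carries this estimate
through the inverse and each power.

We replace this global calculation by one that involves three consecutive
blocks. The block $V_j$ defines the matrix $I+(z-1)V_jV_j^T$, which is
unitary for $|z|=1$. Multiplying each block by the factors of its
predecessors gives matrix polynomials that are orthonormal for any choice of
blocks. Conjugation by one factor moves a phase $z$ from one coupling of the
recurrence to the next, with an error of local size. Unitary conjugation
does not amplify errors, so $k$ steps cost $O(k)$ local errors. The
coefficients of the polynomials form the enlarged basis. The proof, given in
Section~\ref{sec:model}, uses no outside result other than Parseval's
identity.

\section{The perturbed block recurrence}
\label{sec:recurrence}

Fix $k\ge1$ and positive block sizes $r_1,\ldots,r_k$ with sum $m$. Let
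$E_j\in\R^{m\times r_j}$ consist of the columns of $I_m$ in block $j$. The
data are as follows.
\begin{center}
\begin{tabular}{c|c|l}
matrix & dimensions & property \\ \hline
$A$ & $n\times n$ & symmetric \\
$V=[V_1\ \cdots\ V_k]$ & $n\times m$ & $V_j^TV_j=I_{r_j}$ for each $j$ \\
$W$ & $n\times s$ & $W^TW=I_s$, with $s=0$ allowed \\
$T$ & $m\times m$ & symmetric and block tridiagonal \\
$H$ & $s\times r_k$ & arbitrary \\
$F=[F_1\ \cdots\ F_k]$ & $n\times m$ & arbitrary
\end{tabular}
\end{center}
All these matrices are real, and we assume that
\begin{equation}
 AV=VT+WHE_k^T+F.
 \label{eq:collected}
\end{equation}
No orthogonality between different blocks is assumed, and no coupling block
is required to have full rank.

Denote the diagonal blocks of $T$ by $A_j$ and its subdiagonal blocks by
$B_{j+1}=E_{j+1}^TTE_j$. Put $V_{k+1}=W$ and $B_{k+1}=H$. We take $V_0$ and
$B_1$ to be empty, so that terms containing them vanish. Block column $j$ of
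\eqref{eq:collected} then reads
\begin{equation}
 AV_j=V_{j-1}B_j^T+V_jA_j+V_{j+1}B_{j+1}+F_j,\qquad 1\le j\le k.
 \label{eq:three-term}
\end{equation}
The local errors are measured by
\begin{equation}
 M_j=B_jV_{j-1}^TV_j-V_j^TV_{j+1}B_{j+1},\qquad
 \eps=\max_{1\le j\le k}\bigl(\|F_j\|_2+2\|M_j\|_2\bigr).
 \label{eq:local-error}
\end{equation}
Sinha states his bound in terms of
\begin{equation}
 e=\|F\|_2,\qquad \zeta=\max_{1\le j\le k}\|M_j\|_2,\qquad
 \mu=k\max\{2e,\zeta\}.
 \label{eq:sinha-parameters}
\end{equation}
He introduces $M_j$ as the $j$th diagonal block of $TU-UT-V^TWHE_k^T$, where
$U$ is the strictly block upper triangular part of $V^TV$. Multiplying out
that block gives \eqref{eq:local-error}, so the two definitions agree.

\section{Unitary factors and the enlarged symmetric problem}
\label{sec:model}

Let $z$ range over the unit circle $\T$, and put $w=z-1$. Then
\[
 |w|\le2,\qquad z\overline w=-w.
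\]
Write $\langle X\rangle$ for the mean of a matrix function $X$ over $\T$,
and $\|y\|_\T=\langle y^*y\rangle^{1/2}$ for the norm of a vector function
$y$. For polynomials $X=\sum_\ell X_\ell z^\ell$ and
$Z=\sum_\ell Z_\ell z^\ell$ with real matrix coefficients, Parseval's
identity is
\begin{equation}
 \langle X^*Z\rangle=\sum_\ell X_\ell^TZ_\ell.
 \label{eq:parseval}
\end{equation}

\subsection{Orthonormal matrix polynomials}

For $1\le j\le k$, define
\[
 P_j=V_jV_j^T,\qquad \Theta_j=I+wP_j,\qquad
 Q_j=\Theta_1\Theta_2\cdots\Theta_j,
\]
and set $Q_0=I$. The matrix $\Theta_j$ multiplies the range of $V_j$ by $z$
and fixes its orthogonal complement. Thus $\Theta_j$ and $Q_j$ are unitary
at every point of $\T$. Put
\begin{equation}
 Y_j=Q_{j-1}V_j,\qquad 1\le j\le k+1.
 \label{eq:Y}
\end{equation}
This is a polynomial in $z$ of degree less than $j$ with real coefficients.

\begin{lemma}[Orthonormality on the unit circle]
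\label{lem:orthonormal}
For $1\le i,j\le k+1$, the mean $\langle Y_i^*Y_j\rangle$ is the identity if
$i=j$ and zero otherwise.
\end{lemma}

\begin{proof}
Unitarity gives $Y_j^*Y_j=V_j^TV_j=I$. For $i<j$,
\[
 Y_i^*Y_j=V_i^T\Theta_i\cdots\Theta_{j-1}V_j
         =z\,V_i^T\Theta_{i+1}\cdots\Theta_{j-1}V_j.
\]
A polynomial without constant term has mean zero. The case $i>j$ follows by
taking adjoints.
\end{proof}

The matrices $\Theta_j$ are Blaschke--Potapov factors \cite{Potapov1955},
and Lemma~\ref{lem:orthonormal} is a matrix form of the classical
Takenaka--Malmquist construction; see, for example, \cite{AlpayEtAl}. What
remains is to show that the $Y_j$ inherit the three-term recurrence.

\subsection{The error in one block step}

For $1\le j\le k+1$, define
\begin{equation}
 N_j=V_jB_jV_{j-1}^T,\qquad L_j=A+wN_j+\overline wN_j^T.
 \label{eq:L}
\end{equation}
Each $L_j$ is Hermitian, and $L_1=A$. In exact arithmetic, $L_j$ is $A$ with
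the coupling from block $j-1$ to block $j$ multiplied by $z$, and the reverse
coupling by $\overline z$. Conjugation by $\Theta_j$ passes this phase to the
next coupling. The following lemma shows that only local errors disturb this
picture.

\begin{lemma}[Moving the phase by one block]
\label{lem:step}
For $1\le j\le k$ and $z\in\T$,
\begin{equation}
 L_jV_j=\overline zV_{j-1}B_j^T+V_jA_j+\Theta_jV_{j+1}B_{j+1}+G_j,
 \qquad \|G_j\|_2\le\eps,
 \label{eq:twisted}
\end{equation}
where $G_j=F_j+wV_jM_j$. Moreover,
\begin{equation}
 \|\Theta_j^*L_j\Theta_j-L_{j+1}\|_2\le2\eps.
 \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
The definitions give
\[
 N_j^TV_j=V_{j-1}B_j^T,\qquad N_jV_j=P_jV_{j+1}B_{j+1}+V_jM_j.
\]
Adding $\overline w$ times the first identity and $w$ times the second to
\eqref{eq:three-term} proves \eqref{eq:twisted}.

Let $D=\Theta_j^*L_j\Theta_j-L_{j+1}$, and complete $V_j$ to a real
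orthogonal matrix $[V_j\ V_\perp]$. Then $\Theta_jV_j=zV_j$,
$\Theta_jV_\perp=V_\perp$, and $V_\perp^TN_j=V_\perp^TN_{j+1}^T=0$. The
blocks of the Hermitian matrix $D$ in this basis are therefore
\begin{align*}
 V_j^TDV_j&=V_j^T(L_j-L_{j+1})V_j=wM_j+\overline wM_j^T,\\
 V_\perp^TDV_j&=V_\perp^T(zL_j-L_{j+1})V_j
   =wV_\perp^T(A-N_j^T-N_{j+1})V_j=wV_\perp^TF_j,\\
 V_\perp^TDV_\perp&=V_\perp^T(L_j-L_{j+1})V_\perp=0.
\end{align*}
The first line uses $V_j^T(N_j-N_{j+1})V_j=M_j$. The second uses
$z\overline w=-w$ and then \eqref{eq:three-term}. The block diagonal part
has norm at most $4\|M_j\|_2$, and the off-diagonal part has norm at most
$2\|F_j\|_2$. Their sum is at most $2\eps$.
\end{proof}

For $\eps=0$, inequality \eqref{eq:step} becomes
$L_j\Theta_j=\Theta_jL_{j+1}$. This has the form of a discrete Lax equation
with spectral parameter $z$, as in the work of Moser and Veselov
\cite{MoserVeselov1991}. No result from that theory is used.

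\subsection{An exact relation on $k$ copies of $A$}

We now add the errors of the individual steps. The theorem below contains
all conclusions of \cite[Theorem~6]{Sinha2026}, whose estimate is
\eqref{eq:sinha-bound}.

\begin{theorem}[The variable-block model with a linear bound]
\label{thm:model}
For the data of Section~\ref{sec:recurrence}, there exist
$\widehat V\in\R^{nk\times m}$, $\widehat W\in\R^{nk\times s}$, and a
symmetric $\Delta\in\R^{nk\times nk}$ with
\begin{gather}
 \widehat V^T\widehat V=I_m,\qquad \widehat V^T\widehat W=0,\qquad
 \|\widehat W\|_2\le1,\qquad \widehat VE_1=\col(V_1,0,\ldots,0),
 \label{eq:basis}\\
 (I_k\otimes A+\Delta)\widehat V=\widehat VT+\widehat WHE_k^T,
 \label{eq:exact}\\
 \|\Delta\|_2\le2\bigl(2k-2+\sqrt k\bigr)\eps.
 \label{eq:linear-bound}
\end{gather}
In particular,
\begin{equation}
 \|\Delta\|_2\le
 2\Bigl(2\sqrt k\,e+4\sqrt k\,(\sqrt k+k-1)\mu\Bigr).
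 \label{eq:sinha-bound}
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=[Y_1\ \cdots\ Y_k]$ and consider the polynomial residual
\[
 R=AY-YT-Y_{k+1}HE_k^T.
\]
Set $\mathcal A_j=Q_{j-1}L_jQ_{j-1}^*$. Then $\mathcal A_1=A$, and
\eqref{eq:step} gives $\|\mathcal A_j-\mathcal A_{j+1}\|_2\le2\eps$ on $\T$.
Multiply \eqref{eq:twisted} on the left by $Q_{j-1}$. Since
$Q_{j-1}V_{j-1}=zY_{j-1}$ for $j\ge2$, the result is
\[
 \mathcal A_jY_j=Y_{j-1}B_j^T+Y_jA_j+Y_{j+1}B_{j+1}+Q_{j-1}G_j.
\]
Block column $j$ of $R$ is thus $Q_{j-1}G_j+(\mathcal A_1-\mathcal A_j)Y_j$.
For $x=\col(x_1,\ldots,x_k)\in\R^m$, telescoping gives
\[
 Rx=\sum_{j=1}^kQ_{j-1}G_jx_j
    +\sum_{i=1}^{k-1}(\mathcal A_i-\mathcal A_{i+1})\sum_{j=i+1}^kY_jx_j.
\]
By Lemma~\ref{lem:orthonormal}, each inner sum has $\T$-norm at most
$\|x\|_2$. Hence
\begin{equation}
 \|Rx\|_\T\le\eps\sum_{j=1}^k\|x_j\|_2+2(k-1)\eps\|x\|_2
 \le\bigl(2k-2+\sqrt k\bigr)\eps\|x\|_2.
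 \label{eq:residual}
\end{equation}

Form $\widehat V$, $\widehat W$, and $\widehat F$ by stacking the
coefficients of $1,z,\ldots,z^{k-1}$ in $Y$, $Y_{k+1}$, and $R$,
respectively. No coefficient of $Y$ is omitted, and omitting a coefficient
of $Y_{k+1}$ or $R$ cannot increase the norm of the stacked matrix.
Lemma~\ref{lem:orthonormal}, identity \eqref{eq:parseval}, and $Y_1=V_1$
therefore give \eqref{eq:basis}. The definition of $R$ and
\eqref{eq:residual} give
\begin{equation}
 \widehat F=(I_k\otimes A)\widehat V-\widehat VT-\widehat WHE_k^T,
 \qquad \|\widehat F\|_2\le\bigl(2k-2+\sqrt k\bigr)\eps.
 \label{eq:Fhat}
\end{equation}
The matrix $\widehat V^T\widehat F=\widehat V^T(I_k\otimes A)\widehat V-T$
is symmetric, and hence so is
\[
 \Delta=-\widehat F\widehat V^T
        -\widehat V\widehat F^T(I-\widehat V\widehat V^T).
\]
It satisfies $\Delta\widehat V=-\widehat F$ and
$\|\Delta\|_2\le2\|\widehat F\|_2$. This proves \eqref{eq:exact} and
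\eqref{eq:linear-bound}.

Finally, $\eps\le e+2\zeta\le5\mu/(2k)$ and $2k-2+\sqrt k\le3k-2\le k^2$.
Thus $\|\Delta\|_2\le5k\mu$, whereas the right side of
\eqref{eq:sinha-bound} is at least $8k\mu$.
\end{proof}

The passage from $\widehat F$ to $\Delta$ is the standard symmetric
correction, also used in \cite{Chen2026,Sinha2026}. The new part of the
argument is the route to \eqref{eq:basis} and \eqref{eq:Fhat}. In
\cite{Sinha2026} these steps require a triangularity argument and a norm
bound for the commutator of $T$ and $U$, three Gram identities for
$(I+U)^{-1}$, a contraction estimate, an exchange relation, and a recursion
for the residual blocks. Lemmas~\ref{lem:orthonormal} and~\ref{lem:step}
and one telescoping sum replace all of them.

\section{Relation to earlier models and a lower bound}
\label{sec:comparison}

\subsection{The closed-form basis}

The basis in Theorem~\ref{thm:model} is the one found by Chen and extended
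by Sinha, although the proof never uses their formula. Indeed,
$Q_j=Q_{j-1}+wY_jV_j^T$ implies
\[
 Y_j=V_j+w\sum_{i<j}Y_iV_i^TV_j,
\]
so that $Y(I-wU)=V$ and $Y_{k+1}=W+wYV^TW$. With $C=(I+U)^{-1}$ and $K=I-C$,
we have $I-wU=(I-zK)C^{-1}$ and $K^k=0$. Consequently,
\[
 Y=\sum_{\ell=0}^{k-1}z^\ell VCK^\ell,\qquad
 \widehat V=\col(VC,VCK,\ldots,VCK^{k-1}).
\]
Expanding $Y_{k+1}$ gives Sinha's $\widehat W$ in the same way. The bound
\eqref{eq:linear-bound} thus holds for the very perturbation constructed in
\cite{Sinha2026}.

Two known refinements carry over. An additional copy of $A$ keeps the last
block orthonormal, as in \cite{Chen2026,KnyazevBounds}. The factor two in
\eqref{eq:linear-bound} can be removed, as in \cite{KnyazevCave}, by the
norm-preserving completion theorem; see \cite{DKW1982}. That theorem states
that if $X$ and $Z$ are real matrices of the same size, $X^TX=I$, and $X^TZ$
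is symmetric, then some real symmetric $\Delta$ satisfies $\Delta X=Z$ and
$\|\Delta\|_2=\|Z\|_2$.

\begin{corollary}[A sharper constant and an orthonormal last block]
\label{cor:sharper}
In Theorem~\ref{thm:model}, one can choose $\Delta$ with
\[
 \|\Delta\|_2\le\bigl(2k-2+\sqrt k\bigr)\eps.
\]
If $k+1$ copies of $A$ are used, the same conclusions hold with
$\widehat W^T\widehat W=I_s$.
\end{corollary}

\begin{proof}
Apply the completion theorem with $X=\widehat V$ and $Z=-\widehat F$. For
the second assertion, stack the coefficients through $z^k$. No coefficient
of $Y_{k+1}$ is then omitted, and Lemma~\ref{lem:orthonormal} gives
$\widehat W^T\widehat W=I_s$.
\end{proof}

For single vectors, suppose that $\|F_j\|_2\le f$ and
$|V_j^TV_{j+1}B_{j+1}|\le p$ for $1\le j\le k$. Then $\eps\le f+4p$, and the
corollary gives $\|\Delta\|_2\le3k(f+4p)$. The explicit bound in these
parameters in \cite[Proposition~3.2]{KnyazevCave} has order
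$k^3f+k^{5/2}p$.

\subsection{Necessity of linear growth}

The next example shows that no choice of basis or number of copies can
improve the leading term $2k\eps$.

\begin{proposition}[A recurrence with linearly growing backward error]
\label{prop:lower}
For every $k\ge1$ and $\eps>0$, there are data as in
Section~\ref{sec:recurrence}, with $A=I_2$, blocks of width one, $M_j=0$,
and $\|F_j\|_2=\eps$, that have the following property. If $d\ge1$,
$\widehat V^T\widehat V=I_k$, $\widehat V^T\widehat W=0$, and
\[
 (I_d\otimes A+\Delta)\widehat V=\widehat VT+\widehat WHE_k^T,
\]
then $\|\Delta\|_2\ge(2k-3\sqrt k)\eps$.
\end{proposition}

\begin{proof}
Let $V_1\in\R^2$ be a unit vector, and obtain $V_{j+1}$ by rotating $V_j$
counterclockwise through a right angle. Set $A_j=1$ and $B_{j+1}=j\eps$.
Consecutive vectors are orthogonal, so $M_j=0$. Since $V_{j-1}=-V_{j+1}$ for
$j\ge2$, relation \eqref{eq:three-term} holds with $F_j=-\eps V_{j+1}$ for
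all $j$.

Multiplying the exact relation by $\widehat V^T$ gives
$T-I=\widehat V^T\Delta\widehat V$. Let $t=\lceil\sqrt k\,\rceil$, and let
$x\in\R^k$ have its last $t$ entries equal to $t^{-1/2}$ and all others
zero. Then
\[
 \|\Delta\|_2\ge x^T(T-I)x=\frac{2\eps}{t}\sum_{j=k-t+1}^{k-1}j
 =\Bigl(2k-(t-1)-\frac{2k}{t}\Bigr)\eps\ge(2k-3\sqrt k)\eps.
 \qedhere
\]
\end{proof}

The example concerns perturbed recurrences satisfying the hypotheses of the
theorem. We do not claim that the rounding errors of a particular
implementation attain the bound.

\section{Conclusions}
\label{sec:conclusions}

The variable-block Lanczos model follows from two elementary facts. Products
of the factors $I+(z-1)V_jV_j^T$ make any sequence of individually
orthonormal blocks mutually orthogonal on the unit circle. Each factor also
carries the recurrence forward one step at a cost of at most $2\eps$. Changes
of block size and rank play no role in either fact.

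The same argument determines how the backward error depends on the number of
steps. By Corollary~\ref{cor:sharper} and Proposition~\ref{prop:lower}, the
best possible bound for recurrences with local error $\eps$ is
$(2k+O(\sqrt k))\eps$. Bounding $\eps$ for a given orthogonalization and
deflation procedure is a separate task, carried out in \cite{Sinha2026} for
Householder QR with singular-value truncation.

\end{document}
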